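# WHICH AVERAGING LEADERBOARDS CANNOT BE GAMED BY LOSING? NASH AVERAGING IS FORCED WHEREVER THE EQUILIBRIUM IS UNIQUE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many leaderboards rank agents by a weighted average of their pairwise results, with weights that depend on the data. We ask two things of such a rule, on pools of every size. A slightly weaker copy of an agent must not reorder the others, and doing worse must never let an agent pull ahead of a rival's challenge or overturn a deficit. Nash averaging meets both conditions. We prove a converse for zero-sum results in any symmetric open interval. Wherever the equilibrium is unique, every averaging rule that meets both conditions ranks as Nash averaging does, except that it may break exact ties between agents outside the equilibrium. The conditions concern rank order only and mention neither equilibrium nor continuity. Two known defects of Nash averaging come with the first condition: every averaging rule that meets it is reordered by some exact copy and jumps at some exact draw. Finally, let the total payoff of a match depend on the types of the two agents, with unbounded margins. An averaging rule that meets both conditions then exists exactly when the matrix of totals is conditionally negative semidefinite.

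## 1 INTRODUCTION

Suppose an arena ranks three models by their total results. Model 1 beats model 2 by a margin of 2, model 2 beats model 3 by 4, and model 3 beats model 1 by 1. The totals are $1$, $2$ and $-3$, so model 2 leads. The owner of model 1 now enters a handicapped version of model 2, which does worse by a small $\varepsilon$ against everyone. The first two totals become $3+\varepsilon$ and $2+\varepsilon$, and model 1 takes the lead.

The arena responds by discarding dominated entrants before it adds up results, and model 2 leads again. So model 1 throws a few games: it beats the handicapped entrant by $2-\varepsilon$ instead of $2+\varepsilon$. That entrant is no longer dominated and counts once more. The totals are $3-\varepsilon$ and $2+\varepsilon$, and model 1 has won by losing.

Nash averaging (Balduzzi et al., 2018) resists both moves. It weights opponents by the maximum-entropy equilibrium of the zero-sum game of results. It has defects of its own. Anonymous (2027) shows that an exact copy can reorder its leaderboard, that its ratings jump at exact draws, and that five competing rules each have at least one of these faults. It also ties every agent that the equilibrium plays. These findings invite a search for better weights, and several reweighting schemes have been proposed (Liu et al., 2025; Procaccia et al., 2025; Berriaud & Wattenhofer, 2026). We ask whether any other choice of weights resists both moves.

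Our contributions are the following. (1) We prove that, wherever the equilibrium is unique, none gives a different leaderboard. Every averaging rule that ignores slightly weaker copies and never rewards losing ranks as Nash averaging does there, apart from breaking exact ties below the top (Theorem 1). The weights may be an arbitrary function of the data. The equilibrium is a conclusion of the theorem, and so is the tie for first place.

(2) We show that the two defects found by Anonymous (2027) belong to every averaging rule that ignores slightly weaker copies (Theorem 2). A designer of such a rule cannot remove them by choosing among equilibria more carefully.

(3) We determine when the two conditions can be met outside zero-sum games. If match totals depend on the agents' types and margins are unbounded, they can be met exactly when the totals are conditionally negative semidefinite (Theorem 3). An arbitrarily small reward for coordination makes every averaging rule gameable.

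Section 3 treats zero-sum results, Section 4 treats general totals, and Section 5 discusses related work. Proofs are in Appendix A.

## 2 PRELIMINARIES

**Pools and rules.** Fix $c\in(0,\infty]$. A pool is a finite set of agents with an antisymmetric matrix $A$ whose entries lie in $(-c,c)$. We use the same letter for the pool and its matrix. Log-odds have $c=\infty$, and differences of win probabilities have $c=1$. A rule assigns to every pool a weak order $\succeq_A$ of its agents and does not depend on their names.

**Averaging rules.** A panel is a distribution $p\in\Delta(A)$ over the agents. It *induces* the order in which $i\succeq j$ exactly when $(Ap)_i\ge(Ap)_j$. A rule is an *averaging rule* if each $\succeq_A$ is induced by some panel. Nothing is assumed about how that panel depends on $A$.

The class contains plain averaging and every rule that rates agents against an exact or regularized equilibrium. It also contains Bradley–Terry on a round robin with win rates $W=(A+1)/2$, when pair $ij$ has weight $w_iw_j$. The likelihood equations make the strength of $i$ an increasing function of $\sum_j w_jW_{ij}$.

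**Nash averaging.** The equilibrium set is $\mathcal P(A)=\{p\in\Delta(A):Ap\le0\}$. Nash averaging gives the ratings $r^\star=Ap^\star$, where $p^\star$ maximizes entropy on $\mathcal P(A)$. An agent is *essential* if some equilibrium plays it, and essential agents are rated zero. We say that the *ratings are determined* if $Ap$ is the same for all $p\in\mathcal P(A)$.

We use two known facts. If the equilibrium $p$ is unique and has support $E$, then $(Ap)_i<0$ for $i\notin E$ and $\operatorname{rank}A_E=|E|-1$ (Bohnenblust et al., 1950; Gale et al., 1950). Almost every antisymmetric matrix has a unique equilibrium (Brandl, 2017).

**The two conditions.** Agent $x$ is a *$\delta$-weaker copy* of agent $y$ in a pool $B$ if
$$0<B_{yj}-B_{xj}<\delta\qquad\text{for every agent } j \text{ of } B.$$
A pool $A'$ *raises* agent $k$ in $A$ if the two pools differ only in results that involve $k$, and $A'_{kj}\ge A_{kj}$ for all $j$.

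- **(W) Weaker copies are ignored.** There is $\delta>0$ such that deleting a $\delta$-weaker copy from a pool never changes the order of the remaining agents.
- **(L) Losing is not rewarded.** If $A'$ raises $k$ and $k\succeq_A l$, then $k\succeq_{A'}l$.

Condition (L) says that an agent who would be behind a rival cannot draw level or get ahead by doing worse. In (W), $\delta$ may be arbitrarily small. We always take $\delta<c$.

## 3 TWO CONDITIONS ON LOSING FORCE NASH AVERAGING

### 3.1 THE CHARACTERIZATION

**Proposition 1 (Nash averaging qualifies).** *Nash averaging satisfies (L), and it satisfies (W) for every $\delta$.*

**Theorem 1 (Characterization).** *Let an averaging rule satisfy (W) and (L).*

*(a) If the ratings of $A$ are determined, then $r^\star_i>r^\star_j$ implies $i\succ_A j$.*

*(b) If the equilibrium of $A$ is unique, then in addition all essential agents tie for first place.*

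At a unique equilibrium, the only freedom left is to separate inessential agents whose Nash ratings coincide.

**Corollary 1 (Orders and ratings).** *Let an averaging rule satisfy (W) and (L). For almost every $A$ its order is exactly that of Nash averaging. Suppose also that it ranks by reported ratings $Ap(A)$, and that deleting a $\delta$-weaker copy leaves the other ratings unchanged. Then it reports $r^\star$ at every pool whose ratings are determined.*

No hypothesis of Theorem 1 can be dropped.

- Plain averaging satisfies (L). It does not tie the three essential agents of the introduction.
- Take as panel the maximum-entropy equilibrium of the entrywise cube of $A$. This averaging rule satisfies (W), because cubing preserves strict dominance. It does not tie those three agents either.
- Rank agents by their worst result $\min_jA_{ij}$, the minimax rule of voting theory (Simpson, 1969). This satisfies (W) and (L) but is not an averaging rule. It too separates the three agents.

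### 3.2 WEAKER COPIES REVEAL ONE PANEL

Many panels induce the same order, and (W) constrains only the order. We first extract a single panel that governs all enlargements of a pool. Throughout this subsection and the next, the rule is an averaging rule that satisfies (W).

Write $A\sqsubseteq B$, and call $B$ an *extension* of $A$, if $B$ arises from $A$ by adding agents one at a time, each a $\delta$-weaker copy in the pool that it joins. By (W), $\succeq_B$ then restricts to $\succeq_A$. A panel on $A$ is read as a panel on $B$ by padding it with zeros.

**Lemma 1 (Common extensions).** *Any two extensions of $A$ whose new agents have distinct names have a common extension.*

**Lemma 2 (Weaker copies need no weight).** *If $A\sqsubseteq B$, then $\succeq_B$ is induced by a panel supported on $A$.*

**Lemma 3 (Canonical panel).** *Every pool $A$ has a panel $\hat p$ such that, for every extension $B$ and all $x,y\in B$,*
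$$x\succeq_B y\ \Longrightarrow\ (B\hat p)_x\ge(B\hat p)_y.\tag{1}$$
*The panel can be chosen invariant under the symmetries of $A$.*

We call such a panel *canonical* and fix one, $\hat p(A)$, for each pool. By (1), a strictly larger rating against $\hat p(A)$ gives a strictly higher rank in every extension.

### 3.3 AN AGENT IN THE PANEL BUT NOT AT THE TOP MUST JUMP

Fix $0<\mu<m<c$, and consider pools whose entries are smaller than $m-\mu$ in absolute value. With $\hat p=\hat p(A)$, $r=A\hat p$ and $R=\max_ir_i$, put
$$\sigma_k(A)=\frac{r_k+m}{R+m},\qquad g_k(A)=\hat p_k\,(1-\sigma_k(A)),\qquad G(A)=\sum_kg_k(A)=\frac{R-\hat p^\top A\hat p}{R+m}.$$
The *standing* $\sigma_k$ lies in $(0,1]$ and equals 1 for the best-rated agents. The term $g_k$ is positive when $k$ has weight in the panel without being best rated. The sum $G$ vanishes exactly when $\hat p$ is an equilibrium.

**Lemma 4 (Forced jump).** *Assume (L), and let $\kappa=(\mu/2m)^2$. Let $A'$ add $t\in(0,\delta)$ to the result of $k$ against each other agent of $A$. If both pools obey the bound above, then*
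$$\sigma_k(A')\ \ge\ \sigma_k(A)+\kappa\,g_k(A).$$

The gain does not shrink with $t$. To see why, let a weaker copy $k'$ of $k$ improve until it passes $k$. The weight of $k$ then moves to $k'$ all at once. A rival who does badly against $k$ and well against $k'$ profits from the move, so $k'$ must jump or be overtaken. Such a rival can be built as a chain of weaker copies.

A bounded quantity can jump by a fixed amount only a few times. To use this, perturb the pool by
$$A^s_{ij}=A_{ij}+s_i-s_j,$$
the family that Anonymous (2027, Lemma 6) uses to steer equilibria. Let $I_N=\{i/N^2:-N<i\le N\}$. For a set $K$ of agents, let $\Gamma_K$ be the grid of vectors $s$ with $s_k\in I_N$ for $k\in K$ and $s_k=0$ otherwise. Choose $m$ and $\mu$ to serve for all $A^s$ with $s$ small.

**Lemma 5 (Most nearby panels are nearly equilibria).** *Assume (L). For large $N$ and $k\in K$, the mean of $g_k(A^s)$ over $\Gamma_K$ is at most $1/(2N\kappa)$. Hence, when $K$ contains every agent, the mean of $G(A^s)$ tends to zero as $N\to\infty$.*

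The rule need not be continuous, so Lemma 5 does not yet apply to $A$ itself. The proof of Theorem 1(a) gets there by switching off the perturbation one agent at a time. Part (b) repeats the second move of the introduction: an essential agent throws a game to a weaker copy of a rival, and so pushes that rival out of the equilibrium.

### 3.4 THE KNOWN DEFECTS CANNOT BE REMOVED

**Theorem 2 (Exact copies and exact draws).** *Let an averaging rule satisfy (W). There is a four-agent pool with $x\succ y$ and an exact draw between the other two agents, 1 and 2, such that:*

*(a) adding an exact copy of agent 2 gives $y\succ x$;*

*(b) letting agent 2 beat agent 1 by any sufficiently small positive margin gives $y\succ x$.*

*In particular, no continuous ratings represent the rule.*

An averaging rule can therefore ignore exact copies or slightly weaker ones, but not both. Deviation ratings (Marris et al., 2025) ignore exact copies, so they can be reordered by weaker ones. The minimax rule ignores both kinds and is continuous, so the theorem needs its averaging hypothesis.

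## 4 WHEN THE TWO CONDITIONS CAN BE MET OUTSIDE ZERO-SUM GAMES

The payoffs of a match need not sum to a constant. Fix a finite set $\Theta$ of types and a symmetric matrix $S$ on $\Theta$. A pool now gives each agent a type $\theta_i$ and has an arbitrary real antisymmetric matrix $A$ of margins, so $c=\infty$. The payoff of $i$ against $j$ is
$$U_{ij}=S_{\theta_i\theta_j}+A_{ij}.$$
An averaging rule ranks by $Up$ for some panel $p$, and may use the types. A weaker copy has the type of the agent that it copies. Weaker copies and raises are otherwise defined through $A$ as before, so throwing a game hands payoff to the opponent. An equilibrium is a panel $p$ with $(Up)_i\le p^\top Up$ for all $i$, and one always exists (Nash, 1951).

**Theorem 3 (Exact scope).** *An averaging rule that satisfies (W) and (L) on these pools exists if and only if*
$$v^\top Sv\le0\qquad\text{for all } v\in\mathbb R^\Theta \text{ with } \textstyle\sum_\theta v_\theta=0.\tag{2}$$
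*When (2) holds, ranking against the maximum-entropy equilibrium is such a rule.*

Condition (2) defines the stable games of Hofbauer & Sandholm (2009). It fails as soon as two types earn any bonus for meeting their own kind. When it fails, we build a pool with two camps and a convention for each. Whichever agent the rule puts first can destroy its own camp's convention by winning more.

## 5 RELATED WORK

**Nash averaging and copies.** Anonymous (2027) gives the exact condition under which a copy moves the maximum-entropy equilibrium and compares six rules on copies and draws. Hirota (2026) shows that sampling noise among copies destabilizes equilibrium ratings. Hays et al. (2026) show that such noise rewards entering copies under Bradley–Terry, and they give a mechanism that limits the gain. Liu et al. (2025) and Marris et al. (2025) extend equilibrium ratings to general-sum games. These works analyze particular rules or the estimation of their ratings, whereas our theorems cover all averaging rules on exact results. Khalaf et al. (2026) prove that their robust lotteries ignore weaker clones. Condition (W) is an ordinal version of that property, restricted to clones that are strictly worse and close to the original.

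**Characterizations of equilibrium.** Maximal lotteries are the equilibria $\mathcal P(A)$ of a matrix of voting margins. Brandl et al. (2016) characterize them by consistency under merging electorates and under composition, and Brandl & Brandt (2026) weaken the continuity that this needs. The cubed matrix of Section 3.1 is their example. Brandl & Brandt (2019; 2024) characterize maximin strategies and Nash equilibria using consistency under mixing games. Characterizations of the set of essential alternatives let every unchosen alternative be deleted and add a minimality requirement (Laslier, 2000; Brandt et al., 2018). Theorem 1 uses no mixing of games, no continuity and no minimality, and it lets only dominated near copies be deleted. It assumes instead that the order comes from a panel, and it recovers the order below the winners as well. To our knowledge, no earlier result derives Nash averaging from conditions on manipulation.

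## 6 CONCLUSION

An averaging leaderboard that ignores slightly weaker copies and never rewards losing agrees with Nash averaging on almost every zero-sum matrix. Its tie at the top, its jumps and its sensitivity to exact copies are consequences of those requirements. A proposed averaging rule that removes any of them can be gamed by a weaker copy or by a thrown game.

Three limits remain. We do not know whether the canonical panel must be an equilibrium when different equilibria give different ratings. We do not treat the evaluation of agents on tasks. The proofs also use exact results and pools of unbounded size.

## A PROOFS

Throughout, "weaker copy" means $\delta$-weaker copy, and $\mathbf e_k$ is the $k$-th unit vector. A weaker copy remains one in every subpool that contains it and its original.

### A.1 NASH AVERAGING QUALIFIES

*Proof of Proposition 1.* We treat the payoffs $U$ of Section 4 under (2). The zero-sum case is $U=A$. By (2), the function $\max_i(Up)_i-p^\top Up$ is convex on the simplex. It is nonnegative and vanishes exactly on the equilibrium set $\mathcal P(U)$. That set is therefore compact and convex, and it has a unique entropy maximizer.

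A weaker copy is strictly dominated. No equilibrium plays it, and its constraint follows from that of its original. Deleting it changes neither the equilibrium set nor the other ratings, which gives (W).

Let $U'$ raise $k$, and let $p'$ be its maximum-entropy equilibrium. If $k$ is a best reply to $p'$ in $U'$, then $k$ is ranked first and (L) holds. Otherwise $p'_k=0$. For every $q$ with $q_k=0$,
$$(Uq)_i=(U'q)_i\quad(i\ne k),\qquad(Uq)_k\le(U'q)_k.$$
So $p'\in\mathcal P(U)$, and in both games $k$ is not a best reply to any panel near $p'$. Every $q\in\mathcal P(U)$ near $p'$ thus has $q_k=0$ and lies in $\mathcal P(U')$. Hence $p'$ maximizes entropy locally on $\mathcal P(U)$, and by concavity globally. The two games have the same panel. The raise does not lower the rating of $k$ and leaves all other ratings unchanged. □

### A.2 THE CANONICAL PANEL

*Proof of Lemma 1.* First let each extension add one agent: $x$, a weaker copy of $x^\circ\in A$, and $y$, a weaker copy of $y^\circ\in A$. Form $D$ from both by setting $D_{xy}=A_{x^\circ y^\circ}$. Then
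$$D_{x^\circ y}-D_{xy}=D_{y^\circ x^\circ}-D_{yx^\circ}\in(0,\delta),$$
so $x$ is a weaker copy of $x^\circ$ in $D$. By symmetry $y$ is a weaker copy of $y^\circ$ in $D$. Thus $D$ extends both pools by one step.

In general, let the extensions be $A=D_{0,0},D_{1,0},\dots,D_{a,0}$ and $A=D_{0,0},D_{0,1},\dots,D_{0,b}$. Construct $D_{i+1,j+1}$ by applying the one-step case to $D_{i+1,j}$ and $D_{i,j+1}$ over $D_{i,j}$. Then $D_{a,b}$ extends both. □

*Proof of Lemma 2.* Fix $o\in A$ and a small $\eta>0$. Form $D$ by adding four agents $w_1,\dots,w_4$ to $B$:

- Each scores $B_{oj}-2\eta$ against $j\in B$, except that $w_1$ scores $B_{oj}-\eta$ against $j\in B\setminus A$.
- Agent $w_1$ beats $w_2$ by $\eta$, and $w_3$ beats $w_4$ by $\eta$. All other pairs among the four draw.

For small $\eta$ all entries lie in $(-c,c)$. Each new agent does worse than $o$ by $\eta$, $2\eta$ or $3\eta$ against every agent of $D$. So each is a weaker copy of $o$, and $B\sqsubseteq D$.

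The four can also be added before $B\setminus A$. Indeed, let $x\in B\setminus A$ have entered as a weaker copy of $x^\circ$. For each of the four agents $w$, the difference $D_{x^\circ w}-D_{xw}$ is within $\eta$ of $B_{x^\circ o}-B_{xo}\in(0,\delta)$. It therefore lies in $(0,\delta)$ for small $\eta$.

It follows that $D$ extends the subpool $A\cup\{w_1,w_4\}$. There $w_1$ and $w_4$ have identical rows, so they tie, and by (W) they tie in $D$. In the same way $w_2$ and $w_3$ tie in $D$. If $q$ induces $\succeq_D$, then
$$0=(Dq)_{w_1}-(Dq)_{w_4}=\eta\,\big(q(B\setminus A)+q_{w_2}+q_{w_3}\big),$$
$$0=(Dq)_{w_3}-(Dq)_{w_2}=\eta\,\big(q_{w_4}+q_{w_1}\big).$$
So $q$ is supported on $A$. Since $\succeq_D$ restricts to $\succeq_B$, the panel $q$ induces $\succeq_B$. □

*Proof of Lemma 3.* For an extension $B$, let $Q_B$ be the set of panels on $A$ that satisfy (1) for $B$. It is compact and convex, and it is nonempty by Lemma 2. It does not depend on the names of the new agents. If $B\sqsubseteq D$, then $Q_D\subseteq Q_B$. By Lemma 1, any finitely many of these sets intersect, so all of them do. The intersection is convex and is preserved by the symmetries of $A$. Averaging over the symmetries gives an invariant point. □

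### A.3 THE FORCED JUMP

*Proof of Lemma 4.* Write $p=\hat p(A)$, $r=Ap$, $R=\max_ir_i$, $p'=\hat p(A')$ and $r'=A'p'$. Fix $\lambda\in(0,1)$ with
$$\lambda\,(R+m-\mu p_k)<r_k+m.\tag{3}$$
We show that $r'_k+m\ge\lambda(r'_l+m)$ for every agent $l$. This is clear for $l=k$, so fix $l\ne k$ and a small $\varepsilon>0$.

*The copy.* Add an agent $k'$ to $A$ in two ways. In the pool $B$ it scores $A_{kj}-\varepsilon$ against each $j\in A$. In the pool $B'$ it scores $A_{kj}+t$. Then $A\sqsubseteq B$. In $B'$ it is $k$ that is a weaker copy of $k'$, and deleting $k$ leaves $A'$ with $k$ renamed $k'$. So $B'$ extends that renamed $A'$.

*The rival.* Define positive numbers
$$u_j=(1-\lambda)(A_{lj}+m)\quad(j\in A\setminus\{k\}),\qquad u_k=A_{lk}+m,\qquad u_{k'}=\varepsilon,$$
and take an integer $T>\max_ju_j/\delta$. Add agents $z_1,\dots,z_T$ to $B$. Agent $z_a$ scores $B_{lj}-(a/T)u_j$ against $j\in B$, and it scores $-((a-b)/T)u_l$ against $z_b$. For small $\varepsilon$ all entries lie in $[-m,m]$.

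Put $z_0=l$. Agent $z_a$ does worse than $z_{a-1}$ by $u_j/T$ against $j\in B$, and by $u_l/T$ against each $z_b$. So the resulting pool $C$ extends $B$. Build $C'$ from $B'$ in the same way, with the same $u$. The pools $C$ and $C'$ differ only in the results of $k'$, which are higher by $t+\varepsilon$ in $C'$. Write $z=z_T$.

*Before the raise.* We have $(Cp)_{k'}=r_k-\varepsilon$ and
$$(Cp)_z=r_l-\sum_{j\in A}u_jp_j=\lambda\big(r_l+m-(A_{lk}+m)p_k\big)-m\le\lambda(R+m-\mu p_k)-m.$$
By (3) and (1), $k'\succ_Cz$ for small $\varepsilon$. By (L), $k'\succeq_{C'}z$.

*After the raise.* The pool $C'$ extends the renamed $A'$. Its canonical panel $p'$ gives weight $p'_k$ to $k'$ and none to $k$. So (1) gives
$$r'_k\ \ge\ r'_l-\sum_{j\in A\setminus\{k\}}u_jp'_j-\varepsilon p'_k\ \ge\ r'_l-(1-\lambda)(r'_l+m)-\varepsilon.$$
The second inequality uses $A_{lj}=A'_{lj}$ for $j\ne k$ and $A'_{lk}+m>0$. Letting $\varepsilon\to0$ proves that $r'_k+m\ge\lambda(r'_l+m)$.

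Thus $\sigma_k(A')\ge\lambda$ for every $\lambda\in(0,1)$ that satisfies (3). Write $\sigma=\sigma_k(A)$. Since $\mu<R+m<2m$ and $\sigma\ge\mu/2m$,
$$\frac{r_k+m}{R+m-\mu p_k}\ge\sigma\Big(1+\frac{\mu p_k}{R+m}\Big)\ge\sigma+\kappa p_k.$$
Therefore $\sigma_k(A')\ge\min\{1,\sigma+\kappa p_k\}\ge\sigma+\kappa p_k(1-\sigma)$. □

*Proof of Lemma 5.* Increasing $s_k$ by $t$ adds $t$ to every result of $k$. Fix the other coordinates of $s$, and apply Lemma 4 with $t=1/N^2$ at each of the $2N$ values $s_k\in I_N$. The increases of $\sigma_k$ telescope to at most 1, so the $2N$ values of $\kappa g_k$ sum to at most 1. Now average over the other coordinates. □

### A.4 THE CHARACTERIZATION

*Proof of Theorem 1(a).* Write $\sigma_k(s)$, $g_k(s)$ and $G(s)$ for the values at $A^s$, and put $\sigma_k^\star=(r_k^\star+m)/m$. We first note that
$$s\to0\ \text{ and }\ G(s)\to0\quad\Longrightarrow\quad\sigma_k(s)\to\sigma_k^\star\ \text{ for every } k.\tag{4}$$
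Indeed, every limit point of the panels $\hat p(A^s)$ is then an equilibrium of $A$, and all equilibria of $A$ give the ratings $r^\star$.

We prove by downward induction on $|K|$ that the mean of $G$ over $\Gamma_K$ tends to zero as $N\to\infty$. Lemma 5 is the case in which $K$ contains every agent. For a smaller $K$, we bound each term of $G=\sum_kg_k$. The terms with $k\in K$ are covered by Lemma 5.

Let $k\notin K$. Take $s\in\Gamma_K$ and $a,b\in I_N$ with $a\le0<b$. Lemma 4 shows in particular that $\sigma_k$ is nondecreasing in $s_k$. Hence
$$\kappa\,g_k(s)\le\sigma_k(s+b\mathbf e_k)-\sigma_k(s)\le\sigma_k(s+b\mathbf e_k)-\sigma_k(s+a\mathbf e_k).$$
Average over $s$, $a$ and $b$. Exactly half of $I_N$ is positive, so
$$\kappa\operatorname*{mean}_{\Gamma_K}g_k\ \le\ 2\operatorname*{mean}_{\Gamma_{K\cup\{k\}}}|\sigma_k-\sigma_k^\star|.$$
By the induction hypothesis, $G$ tends to zero in probability on $\Gamma_{K\cup\{k\}}$. That grid shrinks to the origin and $\sigma_k$ is bounded, so by (4) the right side tends to zero. This completes the induction.

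The grid $\Gamma_\emptyset$ is the single point $0$. Thus $G(A)=0$, the panel $\hat p(A)$ is an equilibrium, and $A\hat p(A)=r^\star$. Now (1) gives the claim. □

*Proof of Theorem 1(b).* Let $p$ be the unique equilibrium and $E$ its support. Every antisymmetric $\tilde A$ close enough to $A$ also has a unique equilibrium. To see this, note that each equilibrium $q$ of $\tilde A$ is close to $p$. So $q$ plays all of $E$, and $(\tilde Aq)_i<0$ for $i\notin E$. Hence $q$ is supported on $E$ and $\tilde A_Eq_E=0$. Since $\operatorname{rank}\tilde A_E\ge|E|-1$, there is only one such $q$.

Take distinct $k,l\in E$ and a small $\eta>0$, and put $\tau=4\eta/p_k$. Form $B$ by adding an agent $l'$ that scores $A_{lj}-\eta$ against each $j\in A$. Then $A\sqsubseteq B$. Form $B^-$ from $B$ by lowering the result of $k$ against $l'$ by $\tau$.

Let $q$ be any equilibrium of $B^-$. Moving the weight of $l'$ to $l$ gives a panel $\bar q$ on $A$ with $A\bar q\le\tau\mathbf 1$. As $\eta\to0$, all such panels tend to $p$. So for small $\eta$ we have $q_k>p_k/2$, and
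$$(B^-q)_{l'}-(B^-q)_l=\tau q_k-\eta>0.$$
Since $(B^-q)_{l'}\le0$, it follows that $(B^-q)_l<0$ and $q_l=0$. Thus $q$ is an equilibrium of $B^-$ with $l$ deleted. That pool is a small perturbation of $A$, with $l'$ in place of $l$, so $q$ is unique.

In $B^-$, agent $k$ therefore has Nash rating zero and agent $l$ has a negative one. Part (a) gives $k\succ_{B^-}l$. The pool $B$ raises $k$ in $B^-$, so $k\succeq_Bl$ by (L), and $k\succeq_Al$ by (W). By symmetry $k$ and $l$ tie. By part (a) they are ahead of every inessential agent. □

*Proof of Corollary 1.* Almost every matrix has a unique equilibrium. If its support is $E$, then the equilibrium $p$ is a function of $A_E$. For distinct $i,j\notin E$, the equation $(Ap)_i=(Ap)_j$ is a nontrivial linear condition on entries outside $A_E$, so it holds only on a null set. There are finitely many choices of $E$, $i$ and $j$. Theorem 1 now gives the first claim.

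For the second, take $q=p(D)$ in the proof of Lemma 2. It is supported on $A$, and $Aq=Ap(A)$ because the ratings are unchanged. So we may add the constraint $Aq=Ap(A)$ to every set $Q_B$ in the proof of Lemma 3. This yields a canonical panel with $A\hat p=Ap(A)$. The proof of Theorem 1(a) applies to any choice of canonical panels and gives $A\hat p=r^\star$. □

### A.5 EXACT COPIES AND EXACT DRAWS

*Proof of Theorem 2.* Take $0<\eta<\delta/8$. Agents 1 and 2 draw, and so do $x$ and $y$. Against agents 1 and 2, agent $x$ scores $-\eta$ and $-8\eta$, while $y$ scores $-5\eta$ against both.

Both $x$ and $y$ are weaker copies of agent 1, so the pool extends the zero matrix on $\{1,2\}$. By Lemma 3 the uniform panel is canonical for every zero matrix. It rates $x$ at $-9\eta/2$ and $y$ at $-5\eta$, so $x\succ y$.

With an exact copy of agent 2, the pool extends the zero matrix on three agents. Now $x$ is rated $-17\eta/3<-5\eta$, which gives (a).

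Suppose instead that agent 2 beats agent 1 by $t\in(0,\eta)$. Then agents 1, $x$ and $y$ are all weaker copies of agent 2, and the pool extends the one-agent pool $\{2\}$. Now $x$ is rated $-8\eta<-5\eta$, which gives (b). In any ratings that represent the rule, the rating of $x$ minus that of $y$ is positive at $t=0$ and negative for all small $t>0$. □

### A.6 GENERAL TOTALS

*Proof of Theorem 3.* Section A.1 proves that (2) is sufficient. Suppose that (2) fails and that an averaging rule satisfies (W) and (L).

Lemmas 1 to 5 remain valid with ratings computed from $U$. In their proofs, give each new agent the type of the agent that it copies. The two rows of $U$ then differ exactly as the two rows of $A$ do. In Lemma 4, let $m-\mu$ bound the entries of $U$ and define $u_j$ from $U_{lj}$. No range constraint arises, since $c=\infty$. Again $G=0$ exactly when the canonical panel is an equilibrium.

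*Two camps.* Since (2) fails, there are distributions $\bar x,\bar y$ on $\Theta$ with
$$d=(\bar x-\bar y)^\top S(\bar x-\bar y)>0.$$
Take disjoint sets of agents $X$ and $Y$, each of odd size at least 3, with strictly positive distributions $x$ and $y$ whose type marginals are $\bar x$ and $\bar y$. From now on we index $S$ by agents through their types.

The space $x^\perp$ has even dimension, so there is an antisymmetric matrix on $X$ whose kernel is spanned by $x$. There is one on $Y$ for $y$ as well. Let $C$ be the block-diagonal matrix formed from the two. Within each camp, let the margins be $A^0=MC$, with $M$ large. For $i\in X$ and $j\in Y$, let $A^0_{ij}=f_i-f_j$, where
$$f_i=\tfrac12y^\top Sy-(Sy)_i,\qquad f_j=\tfrac12x^\top Sx-(Sx)_j.$$
With $U^0=S+A^0$, substitution gives
$$(U^0y)_i=y^\top Sy-d/2\quad(i\in X),\qquad(U^0x)_j=x^\top Sx-d/2\quad(j\in Y).\tag{5}$$
Let $\Lambda$ bound $|S|$ and the absolute entries of $U^0$ between the camps. It does not depend on $M$.

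*Twins.* Give every agent a twin of the same type and camp. Write $X^*$ and $Y^*$ for the sets of twins, and $\pi$ for the map that sends each twin to its original and fixes the originals. Let $h(a,b)=0$ if $a$ is an original. If $a$ is a twin, let $h(a,b)=1$ for $b$ in its own camp and $h(a,b)=H\ge1$ for $b$ in the other. Set
$$A_{ab}=A^0_{\pi a,\pi b}-h(a,b)+h(b,a),\qquad U=S+A.$$
A twin $a$ does worse than its original by $h(a,b)\ge1$ against every $b$.

For an original agent $i$, let $U^i$ be the pool that raises $i$ by $M^2$ against each other original of its camp.

*Claim: for $H$ large enough, and then $M$ large enough, $i$ is not a best reply to any equilibrium of $U^i$.*

By symmetry take $i\in X$. Fix $H$, and suppose that for arbitrarily large $M$ agent $i$ is a best reply to an equilibrium $p$ of $U^i$. Its value is $v=p^\top U^ip=p^\top Sp$, so $|v|\le\Lambda$. Twins in $Y^*$ are still strictly dominated, so $p(Y^*)=0$. Let $\bar p$ be $p$ with the weight of each twin moved to its original.

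The raise does not affect the rows of twins. The twin of $j$ earns $M(C\bar p)_j+O(1)$, and this is at most $v$. Agent $i$ earns $M^2p(X\setminus\{i\})+O(M)$, which is also at most $v$. Pass to a subsequence along which $p$ converges. In the limit,
$$C\bar p\le0,\qquad p(X\setminus\{i\})=0.$$
Since $x$ and $y$ are strictly positive on their camps and $x^\top C=y^\top C=0$, we get $C\bar p=0$. So the limit is $\bar p=\alpha x+(1-\alpha)y$ for some $\alpha\in[0,1]$, and in it $p(X^*)\ge\alpha(1-x_i)$.

Since $y^\top C=0$, the mixture $y$ earns at least $-\Lambda+Hp(X^*)$ against $p$. It earns at most $v\le\Lambda$. Hence
$$\alpha\le\frac{2\Lambda}{H(1-x_i)}.\tag{6}$$

Now let $w$ be $p$ conditioned on $X\cup X^*$, or $w=\mathbf e_i$ if that set has no weight. In both cases $w$ is supported on best replies, so $v=w^\top U^ip$. The margins inside $X\cup X^*$ cancel in this expression, and twins do worse than their originals against $Y$. Therefore
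$$v\le\Lambda\,p(X\cup X^*)+\max_{a\in X}\sum_{j\in Y}U^0_{aj}p_j.$$
By (5), the right side tends to
$$\alpha\Lambda+(1-\alpha)\big(y^\top Sy-d/2\big)\ \le\ y^\top Sy-d/2+2\alpha\Lambda.$$
The left side tends to $\bar p^\top S\bar p\ge y^\top Sy-4\alpha\Lambda$. So $d\le12\alpha\Lambda$. This contradicts (6) once $H>24\Lambda^2/(d(1-x_i))$, which proves the claim. Fix $H$ and $M$ that serve for all originals $i$.

*The contradiction.* Apply Lemma 5 to the finitely many pools $U^i$, with the same full grid. It gives a sequence $s\to0$ along which $G((U^i)^s)\to0$ for every original $i$.

Some agent is ranked first in $U^s$. For small $s$ it is not a twin, because twins are strictly dominated. Along a subsequence it is a fixed original $i$. The pool $(U^i)^s$ raises $i$ in $U^s$, so by (L) agent $i$ is ranked first there too. By (1), it is a best reply to the canonical panel of $(U^i)^s$. Any limit point of these panels is an equilibrium of $U^i$ to which $i$ is a best reply. This contradicts the claim. □
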